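\documentclass{article}

\usepackage{amsmath,amsfonts,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\dt}{\,\Delta\tau}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\begin{document}

\title{Reachability of linear positive systems on time scales.
A short proof of the Gram matrix criterion.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A linear positive system on an arbitrary time scale is positively reachable on
a given interval if and only if one of its modified Gram matrices is monomial.
A short proof of this theorem of Bartosiewicz is presented. Both implications
are obtained from one comparison inequality. The proof also shows that
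piecewise constant controls and at most $n$ intervals of integration suffice,
where $n$ is the dimension of the state.
\end{abstract}

\section{Introduction}

Concentrations, populations and stocks cannot be negative, and models of such
quantities lead to positive systems \cite{FR}, \cite{Ka}. Time in these models
may be continuous, discrete or a mixture of the two. Hilger's calculus on time
scales \cite{H}, \cite{BP} covers all these cases in one language.

A basic question about a positive system is whether nonnegative controls can
steer it from the origin to every nonnegative state. For linear systems this
was answered in discrete time in \cite{CS}, \cite{FMT}, and in continuous time
in \cite{CA}, \cite{V}. The answers look quite different, but Bartosiewicz
\cite[Theorem~4.8]{B} found a criterion valid on every time scale: some Gram
matrix, in which each input has its own set of integration, has to be monomial.
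He extended it to time-variant systems in \cite{B2}.

In \cite{B} the two implications have separate proofs. Sufficiency uses a
control built from the inverse of the Gram matrix. For necessity one takes
controls leading to the unit vectors, determines the zero pattern of the
integrands at every instant, integrates over the sets where they are monomial,
and regroups these sets using their disjointness. Both parts rest on a
characterization of positivity by the exponential matrix. We know of no
essentially different proof.

In this paper we derive both implications from a single inequality. The idea is
that on an interval where an input stays away from zero, a multiple of it
dominates any bounded function. So if the control leads to a coordinate axis,
then every nonnegative bounded signal fed to that input on that interval leads
to the same axis. A constant signal gives reachability, and the components of
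the impulse response give the Gram matrix. No matrix inverse, pointwise zero
pattern, disjointness argument or characterization of positivity is needed. The
sets and the controls that we obtain are admissible by construction, which
settles two points left unchecked in \cite{B} (see Remark~\ref{gaps}).

Two ingredients are old. The fact that a nonnegative vector lying below a unit
vector is a multiple of it underlies \cite{B} and the earlier criteria. Reading
the columns of a Gram matrix as end states is the classical device of Kalman's
theory, and it is also behind the control used in \cite{B}.

Section~\ref{sec2} fixes notation and lists the textbook facts that we use.
Positive systems are introduced in Section~\ref{sec3}, and the criterion is
proved in Section~\ref{sec4}.

\section{Preliminaries}\label{sec2}

\subsection{Nonnegative matrices}

Inequalities between vectors or matrices are meant entrywise, and
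$\R^n_+=\{x\in\R^n: x\geq 0\}$. Let $e_1,\ldots,e_n$ be the standard basis of
$\R^n$. A vector is \emph{$i$-monomial} if it equals $\alpha e_i$ with
$\alpha>0$. A nonnegative square matrix is \emph{monomial} if it has exactly
one nonzero entry in every row and in every column.

\subsection{Calculus on time scales}

Let $\T$ be a \emph{time scale}, that is, a nonempty closed subset of $\R$. For
$t<\sup\T$ put $\sigma(t)=\inf\{s\in\T:s>t\}$ and $\mu(t)=\sigma(t)-t$. We use
the delta derivative and the delta integral of \cite{BP}. Points $t_0<t_1$ of
$\T$ are fixed throughout. A \emph{subinterval} is a set
$[r,s)_\T=[r,s)\cap\T$ with $r,s\in\T$ and $t_0\leq r<s\leq t_1$. The indicator
function of a set $S$ is denoted by $\chi_S$.

Call a function on $[t_0,t_1)_\T$ \emph{regular} if it is right-continuous and
has a finite left limit at every point of $(t_0,t_1]_\T$ that can be approached
from the left in $\T$. Indicators of subintervals are regular, and so are sums
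and products of regular functions. Regular functions are bounded and delta
integrable. The integral is linear and monotone, and
$\int_{[r,s)_\T}1\dt=s-r$ (see \cite[Chapter~1]{BP} and
\cite[Chapter~5]{BP2}). For a right-continuous $f$ and $r\in[t_0,t_1)_\T$,
\begin{equation}\label{local}
 f(r)>0\quad\Longrightarrow\quad
 f\geq f(r)/2\ \text{ on some subinterval }[r,s)_\T .
\end{equation}
Indeed, take $s=\sigma(r)$ if $\sigma(r)>r$, and otherwise take $s>r$ in $\T$
close enough to $r$.

\subsection{Linear systems on time scales}

Let $A$ be a real $n\times n$ matrix. For $t\geq s$, $e_A(t,s)$ denotes the
value at $t$ of the unique forward solution of $X^\Delta=AX$, $X(s)=I$. We need
two standard facts. First, $e_A(t,s)$ is continuous in $s$. Second, if $f$ is
regular with finitely many discontinuities, then the solution of
$x^\Delta=Ax+f$, $x(t_0)=0$, satisfies
\begin{equation}\label{vc}
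 x(t_1)=\int_{t_0}^{t_1}e_A(t_1,\sigma(\tau))f(\tau)\dt .
\end{equation}

\begin{rem}
In \cite[Chapter~5]{BP} the matrices $I+\mu(t)A$ are assumed invertible. This
is unnecessary for forward solutions. Invertibility can fail only where
$\mu(t)\|A\|\geq1$, hence at finitely many points of $[t_0,t_1)_\T$. There the
equation is the explicit step $x(\sigma(t))=(I+\mu(t)A)x(t)+\mu(t)f(t)$. One
cuts the interval at these steps and at the jumps of $f$, and concatenates the
solutions.
\end{rem}

\section{Positive control systems}\label{sec3}

Let $B$ be a real $n\times m$ matrix with columns $b_1,\ldots,b_m$, and let
$\Sigma$ denote the system
\[ x^\Delta(t)=Ax(t)+Bu(t),\qquad t\in\T. \]
As in \cite{B}, controls are piecewise continuous and right-continuous. Thus a
\emph{control} on $[t_0,t_1)_\T$ is a regular function $u=(u_1,\ldots,u_m)^T$
with finitely many discontinuities.\footnote{One may also admit controls with
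no finite left limit at $t_1$, provided $x(t)$ has a limit there. The integrals
in \eqref{end} are then improper, and the proofs remain the same.}

\begin{definition}
The system $\Sigma$ is \emph{positive} if each forward trajectory that starts
in $\R^n_+$ and is driven by a nonnegative control remains in $\R^n_+$.
\end{definition}

For $\tau\in[t_0,t_1)_\T$ put
\[ g_k(\tau)=e_A(t_1,\sigma(\tau))b_k, \]
and let $g_{ik}$ be the $i$th component of $g_k$. These functions are regular,
because $e_A(t_1,\cdot)$ is continuous and $\sigma$ is nondecreasing and
right-continuous. By \eqref{vc}, a control $u$ steers $x(t_0)=0$ to
\begin{equation}\label{end}
 x(t_1)=\sum_{k=1}^m\int_{t_0}^{t_1}g_ku_k\dt .
\end{equation}
For a subinterval $J$, the \emph{pulse} $(k,J)$ is the control with
$u_k=\chi_J$ and all other components zero. It steers $0$ to $\int_Jg_k\dt$.

\begin{proposition}\label{pos}
If $\Sigma$ is positive, then $g_k\geq0$ for every $k$.
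\end{proposition}

\begin{proof}
If $g_{ik}(r)<0$, then \eqref{local} applied to $-g_{ik}$ gives a subinterval
$J$ with $\int_Jg_{ik}\dt<0$. So the pulse $(k,J)$ steers $0$ out of $\R^n_+$.
\end{proof}

\section{Controllability}\label{sec4}

The next two definitions come from \cite{B}.

\begin{definition}
The system $\Sigma$ is \emph{positively reachable on $[t_0,t_1]_\T$} if the set
of states \eqref{end} produced by nonnegative controls equals $\R^n_+$.
\end{definition}

\begin{definition}\label{dgram}
Let $M\subseteq\{1,\ldots,m\}$ and let $\mathcal{S}_M=(S_k)_{k\in M}$, where
each $S_k$ is a finite union of disjoint subintervals. The associated
\emph{modified Gram matrix} is
\[ W_{t_0}^{t_1}(M,\mathcal{S}_M)=\sum_{k\in M}\int_{S_k}g_kg_k^T\dt . \]
\end{definition}

Both halves of the criterion will follow from one lemma.

\begin{lemma}\label{key}
Let $\Sigma$ be positive and let $v_1,\ldots,v_m$ be nonnegative regular
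functions such that $y=\sum_{k=1}^m\int_{t_0}^{t_1}g_kv_k\dt$ is $i$-monomial.
Then for some $k$, some subinterval $J$ and some $\alpha,\beta>0$,
\[ \int_Jg_k\dt=\alpha e_i
   \qquad\text{and}\qquad
   \int_Jg_kg_k^T\dt=\beta e_ie_i^T . \]
\end{lemma}

\begin{proof}
As $y_i>0$, for some $k$ the functions $g_{ik}$ and $v_k$ are positive at a
common point. By \eqref{local}, applied to their minimum, both are at least
some $\varepsilon>0$ on a subinterval $J$. Every regular $f\geq0$ then
satisfies $f\leq cv_k$ on $J$, with $c=(\sup f)/\varepsilon$. Hence, by
Proposition~\ref{pos},
\begin{equation}\label{comp}
 0\leq\int_Jg_kf\dt\leq c\int_Jg_kv_k\dt\leq cy,
\end{equation}
so $\int_Jg_kf\dt$ is a multiple of $e_i$. For $f=1$ this is the first
equality. For $f=g_{1k},\ldots,g_{nk}$ it says that all columns of the
symmetric matrix $\int_Jg_kg_k^T\dt$ are multiples of $e_i$, which gives the
second. Finally, $\alpha,\beta>0$ because $g_{ik}\geq\varepsilon$ on $J$.
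\end{proof}

\begin{theorem}[Bartosiewicz \cite{B}]\label{main}
Let $\Sigma$ be a positive system on a time scale $\T$ and let $t_0,t_1\in\T$,
$t_0<t_1$. Then $\Sigma$ is positively reachable on $[t_0,t_1]_\T$ iff
$W=W_{t_0}^{t_1}(M,\mathcal{S}_M)$ is monomial for some $M$ and
$\mathcal{S}_M$ as in Definition~\ref{dgram}.
\end{theorem}

\begin{proof}
``$\Leftarrow$''\ For each $i$ some column of $W$, say the $q$th, is
$i$-monomial. It has the form required in Lemma~\ref{key}, with
$v_k=g_{qk}\chi_{S_k}$ for $k\in M$ and $v_k=0$ otherwise. So some pulse steers
$0$ to a positive multiple of $e_i$. Nonnegative combinations of these $n$
pulses reach all of $\R^n_+$.

``$\Rightarrow$''\ Apply Lemma~\ref{key} to a nonnegative control that steers
$0$ to $e_i$. We get $k_i$ and $J_i$ with
$\int_{J_i}g_{k_i}g_{k_i}^T\dt=\beta_ie_ie_i^T$, $\beta_i>0$. Let
$M=\{k_1,\ldots,k_n\}$ and $S_k=\bigcup_{i:\,k_i=k}J_i$, merging subintervals
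if they overlap. The integrands are nonnegative, so for every $i$
\[ \beta_ie_ie_i^T\leq W\leq\operatorname{diag}(\beta_1,\ldots,\beta_n). \]
Thus $W=\operatorname{diag}(\beta_1,\ldots,\beta_n)$, which is monomial.
\end{proof}

The two constructions give slightly more than the theorem states.

\begin{corollary}
Let $\Sigma$ be positive and positively reachable on $[t_0,t_1]_\T$. Then every
state in $\R^n_+$ is reached by a nonnegative combination of $n$ fixed pulses,
and a monomial modified Gram matrix can be formed with at most $n$ subintervals
in total.
\end{corollary}

\begin{rem}
Positivity of $\Sigma$ is the standing assumption under which the theorem is
proved in \cite{B}. It cannot be omitted: the scalar system $x^\Delta=-u$ has
the monomial Gram matrix $t_1-t_0$, but it is not positively reachable.
\end{rem}

\begin{rem}\label{gaps}
Working on subintervals avoids two steps that would have to be added to the
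proof in \cite{B}.

First, the necessity part there integrates over the set of all $\tau$ at which
$g_k(\tau)u_k(\tau)$ is $i$-monomial. This set need not be a finite union of
intervals. Take $x'=u$ on $[0,1]$ and the continuous control
$u(\tau)=\gamma\tau\max\{\sin(1/\tau),0\}$, $u(0)=0$, with $\gamma>0$ chosen so
that $x(1)=1$. Then the set has infinitely many components.

Second, the sufficiency part there reaches $\bar x$ with
$u_k=\chi_{S_k}g_k^TW^{-1}\bar x$. This function may have infinitely many
discontinuities. Let $\T$ be the Cantor set, $A=B=1$, $t_0=0$, $t_1=1$,
$S_1=[0,1)_\T$ and $\bar x=1$. Then $u(\tau)$ is a positive multiple of
$e_A(1,\sigma(\tau))$, which jumps at the left end of every gap of $\T$.
\end{rem}

\begin{rem}
The matrices $A$ and $B$ entered the proof only through formula \eqref{end} and
the regularity of the functions $g_k$. Therefore the same proof applies to
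positive systems with continuous time-variant coefficients, with
$g_k(\tau)=e_A(t_1,\sigma(\tau))b_k(\tau)$. The criterion for time-variant
systems is due to Bartosiewicz \cite{B2}.
\end{rem}

\begin{thebibliography}{99}

\bibitem{B} Z. Bartosiewicz, ``Linear positive control systems on time scales.
Controllability'', arXiv:1204.3182, 2012. Journal version: \emph{Math. Control
Signals Syst.}, 25, 2013, doi:10.1007/s00498-013-0106-6. Our numbering and our
comments on the proof refer to the arXiv version.

\bibitem{B2} Z. Bartosiewicz, ``On positive reachability of time-variant linear
systems on time scales'', \emph{Bull. Pol. Acad. Sci., Technical Sciences},
61(4), 2013, doi:10.2478/bpasts-2013-0097.

\bibitem{BP} M. Bohner and A. Peterson, \emph{Dynamic Equations on Time
Scales}, Birkh\"auser, Boston, 2001.

\bibitem{BP2} M. Bohner and A. Peterson (eds.), \emph{Advances in Dynamic
Equations on Time Scales}, Birkh\"auser, Boston, 2003.

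\bibitem{CA} Ch. Commault and M. Alamir, ``On the reachability in any fixed
time for positive continuous-time linear systems'', \emph{Syst. Control Lett.},
56, pp.~272--276, 2007.

\bibitem{CS} P.~G. Coxson and H. Shapiro, ``Positive input reachability and
controllability of positive systems'', \emph{Linear Algebra Appl.}, 94,
pp.~35--53, 1987.

\bibitem{FMT} M. Fanti, B. Maione and B. Turchiano, ``Controllability of
multi-input positive discrete-time systems'', \emph{Int. J. Control}, 51,
pp.~1295--1308, 1990.

\bibitem{FR} L. Farina and S. Rinaldi, \emph{Positive Linear Systems: Theory
and Applications}, John Wiley \& Sons, New York, 2000.

\bibitem{H} S. Hilger, ``Ein Ma{\ss}kettenkalk\"ul mit Anwendung auf
Zentrumsmannigfaltigkeiten'', Ph.D. thesis, Universit\"at W\"urzburg, 1988.

\bibitem{Ka} T. Kaczorek, \emph{Positive 1D and 2D Systems}, Springer-Verlag,
London, 2002.

\bibitem{V} M.~E. Valcher, ``Reachability properties of continuous-time
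positive systems'', \emph{IEEE Trans. Automat. Control}, 54, pp.~1586--1590,
2009.

\end{thebibliography}

\end{document}
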